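# Fast Ranking of Integer Solutions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an integer program over a polytope in fixed dimension $n$, where the objective and each of the $m$ constraints have binary encoding length at most $s$. We show that its $k$ best solutions can be listed in order with $O(m+s+k)$ operations. The algorithm is deterministic and uses unit-cost arithmetic, rounding and array access on numbers of size $O(s)$. Running Eisenbrand's algorithm once per solution takes an expected $O(k(m+s\log m))$ operations.

As a consequence, all solutions can be enumerated in order with constant delay, using $O(m+s)$ preprocessing and $O(m+s)$ stored numbers. The $k$-th best solution alone can be found with $O(m+s+k^{(n-1)/(n+1)+\varepsilon})$ operations, for each fixed $\varepsilon>0$.

## 1 Introduction

In the *ranking problem* we are given $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, $d\in\mathbb Z^n$ and a positive integer $k$. We have to list the $k$ best solutions of

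$$\max\{d^Tx \mid Ax\le b,\ x\in\mathbb Z^n\} \tag{1}$$

in order of nonincreasing value, or all solutions if there are fewer than $k$. Ties may be broken arbitrarily. Throughout, $n$ is fixed, $P=\{x\in\mathbb R^n\mid Ax\le b\}$ is bounded, and $d$ and each constraint have binary encoding length at most $s$.

Lenstra [18] solved the case $k=1$ in polynomial time. Eisenbrand [11] solved it with $O(s)$ arithmetic operations for fixed $m$. With Clarkson's sampling method [8], he obtained an expected $O(m+s\log m)$ operations in general. In the plane, Eisenbrand and Laue [12] achieved $O(m+s)$.

The algorithm of [11] pushes the hyperplane $d^Tx=\pi$ into $P$ and stops once the truncation $P_\pi=P\cap(d^Tx\ge\pi)$ has a suitable constant lattice width. We ask what it costs to keep pushing, and to report each integer point as the hyperplane passes it.

One can solve a new integer program for each point. Aliev, Bassett, De Loera and Louveaux [1] obtain the bound $O(ks)$ for fixed $m$ in this way. They also give a randomized algorithm which is linear in $m$ for fixed $k$. De Loera, Hemmecke and Köppe [10] enumerate integer points in a prescribed order with polynomial delay and polynomial space. We show that a further solution costs only a constant number of operations, whatever the number and the size of the constraints.

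**Theorem 1.** *In fixed dimension and for bounded $P$, the $k$ best solutions of (1) can be listed in order by a deterministic algorithm with $O(m+s+k)$ operations on rational numbers of size $O(s)$.*

The terms $m$ and $k$ are needed to read the input and to write the output. The term $s$ matches the Euclidean algorithm. The case $k=1$ needs only the first step of our proof, and the main work lies in making $m$ and $k$ additive. We can also skip solutions faster than we could list them. Put

$$\theta=\frac{n-1}{n+1}.$$

**Theorem 2.** *Fix $n$ and $\varepsilon>0$, and let $P$ be bounded. With $O(m+s+k^{\theta+\varepsilon})$ operations on rational numbers of size $O(s)$, a deterministic algorithm finds a $k$-th best solution of (1). If there are fewer than $k$ solutions, it returns their number.*

Barvinok's counting algorithm [6] and binary search solve this selection problem in time polynomial in $m$ and $s$. That is preferable for very large $k$, but it works through the vertices of $P$, whose number can be of order $m^{\lfloor n/2\rfloor}$. The exponent $\theta$ comes from a theorem of Andrews [2]. It also governs the number of constraints needed to define a set of $k$ integer points [4]. Our constants are very large, and we make no claim of practicality.

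**Outline of the method.** We first trap the $k$ best solutions in a constant number of grids with $O(k)$ points each. For this we steer $\pi$ by volumes of projections of $P_\pi$, in the spirit of Kannan and Lovász [16]. A grid is easy to sort. The difficulty is to test its points against $m$ arbitrary constraints with $O(m+k)$ operations instead of $O(mk)$.

We group the constraints by their behavior on a coarse subgrid and impose one constraint from each group. Any other constraint can then remove only points in a small cap of the resulting polytope. We cover these caps by smaller grids, hand each constraint to at most one of them, and recurse to constant depth.

The covering uses the regions of Macbeath [19] in the manner of [13, 5]. Arya, da Fonseca and Mount [3] use hierarchies of such regions for approximate membership queries, and Mustafa and Ray [21] study combinatorial analogues. We need exact answers, and a region of tiny volume may contain many integer points. We therefore measure each region by its lattice points, and we bound the number of regions by applying Andrews' theorem to a random sublattice.

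### 1.1 Notation and Tools

An *operation* is an addition, subtraction, multiplication, division, comparison, rounding to an integer, or array access. *Size* means binary encoding length. We assume that no constraint is repeated, so that $\log m=O(s)$. There is an integer $R=2^{O(s)}$ with $P\subseteq[-R,R]^n$, so we can also assume $\log k=O(s)$.

For a polytope $K$, let $w_c(K)=\max_{x\in K}c^Tx-\min_{x\in K}c^Tx$. Let $w(K)$ be the minimum of $w_c(K)$ over nonzero integral $c$. The projection onto the first $r$ coordinates is $\mathrm{pr}_r$. A *box* is the image of $\prod_{i=1}^n\{0,\dots,N_i-1\}$, where $N_i\ge1$, under a map $x\mapsto Ux+t$ with $U$ unimodular and $t$ integral. We work with each box in its own coordinates, in which it is this product.

We use the following results in fixed dimension.

- A linear program with $m$ constraints of size $O(s)$ can be solved deterministically with $O(m)$ operations on numbers of size $O(s)$ [20].
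- Hermite normal forms and LLL-reduced bases for inputs of size $O(s)$ take $O(s)$ such operations, see [17, 11]. A reduced basis of a lattice $\Lambda$ of rank $r$ satisfies $\prod_i\|b_i\|\le2^{r(r-1)/4}\det\Lambda$. By Hadamard's inequality, this gives $\|\sum_iz_ib_i\|\ge2^{-r(r-1)/4}|z_j|\,\|b_j\|$ for all real $z$ and all $j$.
- Optimizing a linear function over the integer points of a rational polytope [18], and counting these points [6], take polynomially many bit operations.
- A full-dimensional polytope $K\subseteq\mathbb R^n$ with integral vertices has $O(\mathrm{vol}(K)^\theta)$ vertices [2].

The next two lemmas are a form of Lenstra's rounding step [18].

**Lemma 1.** *Let $X\subseteq\mathbb R^n$ be nonempty and compact. By maximizing $O(1)$ linear functions over $X$, one finds affinely independent $v_0,\dots,v_r\in X$ such that each $x\in X$ equals $v_0+\sum_j\lambda_j(v_j-v_0)$ with $\sum_j|\lambda_j|\le2^r$.*

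*Proof.* Start with any $v_0\in X$. Given $v_0,\dots,v_{j-1}$, take a basis of the space orthogonal to their differences. If all these linear functions are constant on $X$, stop. Otherwise let $c_j$ be a nonconstant one, and let $v_j$ maximize $|c_j^T(x-v_0)|$ over $X$. Applying $c_j$ to the representation of $x-v_0$ gives $|\lambda_j|\le1+\sum_{i>j}|\lambda_i|$. Hence $|\lambda_j|\le2^{r-j}$. □

**Lemma 2.** *There is an integer $\kappa\ge1$, depending only on $n$, with the following property. Let $K=\mathrm{pr}_r(Q)$, where $Q\subseteq\mathbb R^n$ is a nonempty polytope with $m$ constraints of size $O(s)$. With $O(m+s)$ operations one finds a unimodular change of coordinates of $\mathbb R^r$, of size $O(s)$, after which $K$ contains a translate of $\prod_i[0,\ell_i/\kappa]$, where $\ell_i=w_{e_i}(K)$.*

*Proof.* Let $\Sigma$ be the simplex which Lemma 1 yields for $K$. If it is not full-dimensional, a Hermite normal form gives coordinates in which the affine hull of $K$ is obtained by fixing some coordinates. We ignore those coordinates, and so assume full dimension.

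Let $B$ have the rows $(v_j-v_0)^T$. Then

$$\|Bc\|_\infty\le w_c(\Sigma)\le w_c(K)\le2^{r+1}\|Bc\|_\infty .$$

Compute a reduced basis $Bu_1,\dots,Bu_r$ of $B\mathbb Z^r$, and take the $u_i^Tx$ as new coordinates. In these coordinates, $w_z(\Sigma)\ge\gamma\sum_i|z_i|\ell_i$ for all real $z$ and a constant $\gamma>0$. Comparing support functions gives $\Sigma-\Sigma\supseteq\prod_i[-\gamma\ell_i,\gamma\ell_i]$. Finally, $\Sigma$ contains the translate of $(\Sigma-\Sigma)/(r+1)$ by its centroid. □

In the coordinates of Lemma 2 we have

$$\kappa^{-r}\prod_i\ell_i\le\mathrm{vol}(K)\le\prod_i\ell_i,\qquad w_c(K)\ge|c_i|\,\ell_i/\kappa. \tag{2}$$

Moreover,

$$w(K)\ge\kappa\quad\Longrightarrow\quad|K\cap\mathbb Z^r|\ge\prod_i\lfloor\ell_i/\kappa\rfloor\ge(2\kappa)^{-r}\,\mathrm{vol}(K). \tag{3}$$

## 2 Proof of Theorem 1

The proof is built around the following problem.

**Problem 1 (BOX).** Given a box $G$ with $N$ points and $m$ integral inequalities, mark the points of $G$ which satisfy all of them.

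We proceed in three steps.

(Step 1) We reduce ranking to a constant number of instances of BOX with $N=O(k)$.

(Step 2) We show that the integer points in small caps of a polytope can be covered economically by small boxes.

(Step 3) We use this covering to solve BOX with $O(m+N)$ operations.

### 2.1 Reduction to the Box Problem

Suppose for now that $P$ is full-dimensional and $d\ne0$. Let $\pi_{\min}$ and $\pi_{\max}$ be the extreme values of $d^Tx$ on $P$. Let $f_r(\pi)$ be the $r$-dimensional volume of $\mathrm{pr}_r(P_\pi)$. We need to solve the *parametric volume problem*.

**Problem 2 (PV).** Given $1\le r\le n$ and rationals $V\ge1$ and $\pi_0<\pi_{\max}$ of size $O(s)$ with $f_r(\pi_0)\le V$, find $\pi\le\pi_0$ such that $f_r(\pi)=O(V)$, and such that $f_r(\pi)\ge V$ unless $P_\pi=P$.

**Lemma 3.** *PV can be solved with $O(m+s)$ operations, and the solution has size $O(s)$.*

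*Proof.* Let

$$h_i(\pi)=\max\{x_i-y_i\mid x,y\in P_\pi,\ x_j=y_j\text{ for }j<i\}.$$

The volume $f_i$ is the integral over $\mathrm{pr}_{i-1}(P_\pi)$ of a nonnegative concave function with maximum $h_i$. Thus $h_if_{i-1}/i\le f_i\le h_if_{i-1}$, where $f_0=1$, and

$$h_1\cdots h_r/r!\le f_r\le h_1\cdots h_r. \tag{4}$$

We linearize this product by a tower of two-variable means, a device familiar from conic optimization [7]. Let $J$ be the least power of two above $r$. Label the $J$ leaves of a complete binary tree with

$$h_1(\pi),\ \dots,\ h_r(\pi),\ \ 1/(r!\,J^JV),\ \ 1,\dots,1.$$

For $\pi\le\pi_0$ we have $0<h_i(\pi_0)\le h_i(\pi)\le h_i(\pi_{\min})$. Hence all labels lie in $[2^{-E},2^E]$ for an integer $E=O(s)$. Define

$$\phi(u,v)=\min\{(2^eu+2^{-e}v)/2\mid e\in\mathbb Z,\ |e|\le E\}.$$

For $u,v\in[2^{-E},2^E]$ one has $\sqrt{uv}\le\phi(u,v)\le2\sqrt{uv}$, and $\phi(u,v)$ lies between $u$ and $v$. Label each inner node with $\phi$ of the labels of its children, and let $F(\pi)$ be the label of the root. If $p$ is the product of the leaf labels, then $p\le F^J\le J^Jp$. By (4),

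$$F(\pi)\ge1\Rightarrow f_r(\pi)\ge V,\qquad F(\pi)\le1\Rightarrow f_r(\pi)\le r!\,J^JV.$$

Maximizing $\pi$ subject to $\pi\le\pi_0$ and $F(\pi)\ge1$ is a linear program. Its variables are $\pi$, a pair $x,y\in P_\pi$ for each $h_i$, and one variable for each inner node. The latter is bounded from above by the $2E+1$ linear forms in $\phi$. This formulation is exact because $\phi$ is nondecreasing. It has $O(1)$ variables and $O(m+s)$ constraints of size $O(s)$.

If the program is infeasible, return $\min(\pi_0,\pi_{\min})$. Otherwise return the optimum $\pi$, which satisfies $f_r(\pi)\ge V$. If $\pi=\pi_0$, then $f_r(\pi)\le V$ by assumption. If $\pi<\pi_0$, then $F(\pi)=1$ by continuity. □

**Algorithm 1: Slide**

1. $\pi\leftarrow\pi_{\max}-(2R)^{-n}$, $r\leftarrow n$, $V\leftarrow(2\kappa)^nk$.
2. Replace $\pi$ by a solution of PV for $r$, $V$ and $\pi_0=\pi$.
3. Change the first $r$ coordinates by applying Lemma 2 to $\mathrm{pr}_r(P_\pi)$. Order them so that $\ell_1\le\dots\le\ell_r$.
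4. $r\leftarrow|\{i\le r\mid\ell_i<\kappa^2\}|$, and then $V\leftarrow\kappa^{2r}$.
5. If $r=0$ or $P_\pi=P$, stop. Otherwise go to line 2.

The assumption of PV holds in the first round, since $d$ is integral and so the initial truncation has volume at most 1. Later it holds by line 4. From the second round on, $P_\pi\ne P$ implies $\ell_1\cdots\ell_r\ge\kappa^{2r}$ in line 3, so $r$ decreases. There are therefore at most $n+1$ rounds.

After each round, every integral $c$ with a nonzero component beyond position $r$ satisfies $w_c(P_\pi)\ge\kappa$. If $c$ has a nonzero component beyond the old value of $r$, this holds by induction, since $P_\pi$ only grows. Otherwise it follows from (2).

Suppose that the algorithm stops with $P_\pi\ne P$. Then $r=0$, so $w(P_\pi)\ge\kappa$. The first round ensured $\mathrm{vol}(P_\pi)\ge(2\kappa)^nk$. By (3), $P_\pi$ contains at least $k$ integer points. In every case, it therefore suffices to find the $k$ best integer points of $P_\pi$.

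If the algorithm stops in the first round with $r=0$, then all $\ell_i\ge1$. The integer points of $P_\pi$ then lie in a box with at most

$$\prod_i(\ell_i+1)\le(2\kappa)^n\,\mathrm{vol}(P_\pi)=O(k)$$

points. In all other cases $\ell_1=O(1)$. In the first round this follows from $r>0$, and in later rounds from (2) and $V=O(1)$. We then recurse on the $O(1)$ slices $P_\pi\cap(x_1=\xi)$ with $\xi\in\mathbb Z$, keeping the same $k$. The $k$ best points of all slices together include $k$ best points of $P_\pi$.

The degenerate cases are easy. An empty polytope is discarded, and dimension 0 is trivial. For a lower-dimensional polytope, Lemma 2 gives some $\ell_i=0$, and we slice at once. A zero objective can be replaced by $e_1$.

**Analysis.** The recursion has constant depth and constant branching. Each call adds one constraint, keeps all sizes $O(s)$ and takes $O(m+s)$ operations. Boxes from different slices are disjoint. This proves the following lemma.

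**Lemma 4.** *With $O(m+s)$ operations one can compute $O(1)$ disjoint boxes, each with $O(k)$ points and a description of size $O(s)$, whose union contains $k$ best solutions of (1), or all solutions if there are fewer.*

A box with $N$ points can be sorted by $d^Tx$ with $O(N)$ operations, by the method of Horowitz and Sahni [15]. Enlarge each $N_i$ to a power of two. The box then arises from one point by repeatedly adding a disjoint translate of the current set. A translate of a sorted list is sorted, so each doubling is one merge, and the costs form a geometric series.

We sort the boxes of Lemma 4, discard the added and the infeasible points, and merge the resulting lists. It remains to solve BOX.

### 2.2 Covering Caps by Boxes

Let $q=(n+1)!$ and $L=\frac1q\mathbb Z^n$. The lattice $L$ contains the centroid of every simplex with integral vertices. Let $K$ be a rational polytope of any dimension in $\mathbb R^n$. For $x\in K$ put

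$$D(x)=(K-x)\cap(x-K),\qquad \mu(x)=|D(x)\cap L|.$$

The set $x+D(x)$ is the *Macbeath region* of $x$.

We need two standard facts. If $D=-D$ is convex and $\lambda$ is a positive integer, then

$$|\lambda D\cap L|\le(2\lambda)^n\,|D\cap L|. \tag{5}$$

Indeed, if $y,y'\in\lambda D\cap L$ are congruent modulo $2\lambda L$, then $(y-y')/(2\lambda)\in D\cap L$. The second fact is

$$y\in x+\tfrac12D(x)\quad\Longrightarrow\quad\tfrac12D(x)\subseteq D(y)\subseteq\tfrac32D(x). \tag{6}$$

To see this, write $y=x+u/2$ with $u\in D(x)$. The two inclusions follow from the identities $y\pm\frac12v=\frac12(x+u)+\frac12(x\pm v)$ and $x\pm\frac23v=\frac23(y\pm v)+\frac13(x-u)$.

We also need Andrews' theorem in the following form, compare [4]: *a lattice polytope with $N$ lattice points has $O(N^\theta)$ vertices.* If its lattice width is at least $\kappa$, this follows from (3). Otherwise its lattice points lie on $O(1)$ parallel lattice hyperplanes. Each vertex is then a vertex of the convex hull of the points in its hyperplane, and induction on $n$ applies, since $\theta$ increases with $n$.

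The next lemma shows that few points have small Macbeath regions. Its proof adapts the sampling argument of Clarkson and Shor [9], with a sublattice as the sample.

**Lemma 5.** *If $|K\cap L|\le N$ and $t\ge1$ is an integer, then $O(t^{1-\theta}N^\theta)$ points $y\in K\cap L$ satisfy $\mu(y)\le t$.*

*Proof.* Rescale so that $L=\mathbb Z^n$. Take a prime $p$ with $2t\le p\le4t$. Choose $a\in(\mathbb Z/p\mathbb Z)^n$ uniformly at random, and let $\Lambda=\{z\in\mathbb Z^n\mid a^Tz\equiv0 \bmod p\}$.

Suppose that $\mu(y)\le t$. No nonzero $z\in D(y)\cap\mathbb Z^n$ is divisible by $p$, since the segment $[0,z]$ would then contain more than $t$ integer points. Each such $z$ therefore lies in $\Lambda$ with probability $1/p$. Hence $D(y)\cap\Lambda=\{0\}$ with probability at least $1/2$. Fix $a$ so that this holds for at least half of the points $y$ in question.

Each $y$ with $D(y)\cap\Lambda=\{0\}$ is a vertex of $\mathrm{conv}\bigl(K\cap(y+(n+1)\Lambda)\bigr)$. Otherwise Carathéodory's theorem gives a convex combination

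$$0=\sum_{i=0}^n\lambda_i(n+1)z_i,\qquad z_i\in\Lambda\setminus\{0\},\quad(n+1)z_i\in K-y,$$

where we can assume $\lambda_0\ge1/(n+1)$. Since $0\in K-y$, the point $-\lambda_0(n+1)z_0=\sum_{i\ge1}\lambda_i(n+1)z_i$ lies in $K-y$. Thus $\pm z_0\in K-y$, and so $z_0\in D(y)$, a contradiction.

The lattice $(n+1)\Lambda$ has $O(t)$ cosets. Let $N_1,N_2,\dots$ be the numbers of points of $K$ in those cosets which meet $K$. The corresponding convex hulls have $O(\sum_jN_j^\theta)$ vertices in total. By concavity, this is $O(t^{1-\theta}N^\theta)$. □

The randomness occurs only in this proof, and the algorithm never constructs $\Lambda$. A *cap* of $K$ is its intersection with a closed rational half-space.

**Lemma 6.** *Suppose that $|K\cap L|\le N$, and that we are given $h$ caps of $K$, each with at most $t$ points of $L$. In time polynomial in the size of $K$ and the caps, one can compute at most $h$ boxes $G_j$ with the following properties.*

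*(i) Each cap which has integer points is assigned to a box containing all of them.*

*(ii) $|G_j|=O(t)$ for all $j$.*

*(iii) $\sum_j|G_j|^\alpha=O(N^\alpha)$ for each fixed $\alpha>\theta$.*

*Proof.* For each cap $C$ with integer points, apply Lemma 1 to $C\cap\mathbb Z^n$, using integer programming. Call the centroid $x\in C\cap L$ of the resulting simplex the *center* of $C$.

The points $x\pm(v_i-v_j)/(n+1)$ lie in this simplex. So all $v_i-v_j$, and hence also $v_0-x$, lie in $(n+1)D(x)$. With $\lambda=(n+1)(2^n+1)$, we obtain

$$C\cap\mathbb Z^n\subseteq x+\lambda D(x).$$

For each $u\in D(x)\cap L$, at least one of $x\pm u$ lies in $C$. Therefore $\mu(x)\le2t$.

Using linear programming, greedily select a maximal set of centers whose regions $x+\frac12D(x)$ are pairwise disjoint. For any center $x'$, the region $x'+\frac12D(x')$ meets the region of a selected center $x$. Applying (6) at a common point gives $D(x')\subseteq3D(x)$, and then $x'-x\in2D(x)$. The integer points of the cap of $x'$ thus lie in $x+(3\lambda+2)D(x)$.

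For each selected $x$, apply Lemma 2 to $D(x)$. By symmetry and convexity, $D(x)$ contains $\prod_i[-\ell_i/(2\kappa),\ell_i/(2\kappa)]$. Hence $\prod_i(\ell_i+1)=O(\mu(x))$. The coordinate ranges of $x+(3\lambda+2)D(x)$ therefore define a box with $O(\mu(x))$ points. These boxes satisfy (i) and (ii).

For (iii), let $\tau\le2N$ be a power of two, and consider the selected centers with $\tau/2<\mu(x)\le\tau$. By (5), each of their disjoint regions contains at least $4^{-n}\tau/2$ points $y\in K\cap L$. By (5) and (6), these points satisfy $\mu(y)\le4^n\tau$. Lemma 5 shows that there are $O((N/\tau)^\theta)$ such centers. Summing $(N/\tau)^\theta\tau^\alpha$ over $\tau$ gives $O(N^\alpha)$. □

### 2.3 Solving the Box Problem

#### Reducing the Coefficients

We use the construction of Frank and Tardos [14]. In fixed dimension it can be driven by a table.

**Lemma 7.** *Let $M\ge2$ be an integer. For $a\in\mathbb Z^{n+1}$ one can compute $\bar a\in\mathbb Z^{n+1}$ with $\|\bar a\|_\infty\le M^{O(1)}$ such that $a^Tz$ and $\bar a^Tz$ have the same sign for all integral $z$ with $\|z\|_1\le M$. The number of operations is polynomial in $\log M$. It is $O(1)$ once a table, which depends only on $M$ and $n$, has been built with $M^{O(1)}$ operations.*

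*Proof.* For $a=0$ take $\bar a=0$. Otherwise let $Q=(4M)^{n+1}$, and round the components of $a/\|a\|_\infty$ down to multiples of $1/(4MQ)$ to obtain $\tilde a$. By Dirichlet's theorem, there are an integer $1\le u\le Q$ and an integral vector $v$ with $\|u\tilde a-v\|_\infty\le1/(4M)$. We find them by solving an integer program of size $O(\log M)$, or we look them up in a table for all $M^{O(1)}$ possible vectors $\tilde a$.

The vector $a'=ua-\|a\|_\infty v$ satisfies $\|a'\|_\infty\le\|a\|_\infty/(2M)$. It vanishes wherever $|a_i|\in\{0,\|a\|_\infty\}$, so its support is smaller than that of $a$. For integral $z$ with $\|z\|_1\le M$, the sign of $a^Tz$ is that of $v^Tz$ if this is nonzero, and that of $a'^Tz$ otherwise. Compute $\overline{a'}$ recursively and put

$$\bar a=(M\|\overline{a'}\|_\infty+1)\,v+\overline{a'}.$$

The recursion has depth at most $n+1$, and $\|v\|_\infty\le Q$. □

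#### Subdivision Trees

Fix a small rational $\delta>0$, and let $W$ be the least power of two with $W\ge N^\delta$. We write $\mathrm{poly}(W)$ for $O(W^c)$, where **the exponent $c$ depends on $n$ but not on $\delta$**. Note that $\log N=O(W)$. We can assume that $N$ exceeds a large constant, since otherwise brute force takes $O(m)$ operations.

Consider a box $G'=\prod_i\{0,\dots,N_i-1\}$ with at most $N$ points. Put $g_i=\lceil N_i/W\rceil$. The *coarse grid* of $G'$ is

$$\Gamma=\prod_i\{0,g_i,2g_i,\dots,Wg_i\}.$$

The *corners* of $x\in G'$ are obtained by rounding each $x_i$ up or down to a multiple of $g_i$. They lie in $\Gamma$ and differ from $x$ by at most $g_i-1$ in coordinate $i$. Their convex hull contains $x$.

We *subdivide* $G'$ with a list $\mathcal R$ of $\mathrm{poly}(W)$ integral inequalities as follows. For each of them, Lemma 7 gives an inequality $\bar a^Tx\le\bar\beta$ of size $O(\log N)$ with the same solutions in $G'\cup\Gamma$. Let $K$ be the part of $\mathrm{conv}(G')$ which satisfies all these new inequalities. The *cap of an inequality* is

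$$K\cap(\bar a^Tx\ge\bar\beta-\sigma+1),\qquad\text{where }\sigma=\sum_i|\bar a_i|(g_i-1).$$

Passing from $x$ to a corner changes $\bar a^Tx$ by at most $\sigma$. This gives the following property.

(∗) *If $x\in G'\cap K$ and a corner of $x$ violates an inequality of $\mathcal R$, then $x$ lies in the cap of this inequality.*

The caps are small. If $\sigma=0$, the cap is empty. Otherwise let $i$ maximize $|\bar a_i|(g_i-1)$. A line parallel to $e_i$ meets the cap within a half-open interval of length $n(g_i-1)<nN_i/W$, and so in at most $qnN_i/W$ points of $L$. The points of $L$ in $\mathrm{conv}(G')$ lie on at most $q^{n-1}|G'|/N_i$ such lines. Hence the cap has at most $nq^n|G'|/W$ points of $L$, while $K$ has at most $q^n|G'|$.

The *children* of $G'$ are the boxes which Lemma 6 yields for these caps. A subdivision takes $\mathrm{poly}(W)$ operations. The changes of coordinates have size $O(\log N)$, since each inequality of $K$ and each center has this size.

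A *subdivision tree* arises by subdividing a box, then its children, and so on, with arbitrary lists of $\mathrm{poly}(W)$ inequalities. We write $G_v$ and $\mathcal R_v$ for the box and the list of a node $v$. A child of $v$ has $O(|G_v|/W)$ points, which is at most $|G_v|/\sqrt W$ for large $N$. So the depth is at most $2/\delta$. By Lemma 6(iii), the sum of $|G_v|^\alpha$ grows by at most a constant factor from one level to the next. We have shown the following.

**Lemma 8.** *A subdivision tree with root box $G'$, where $|G'|\le N$, has constant depth and satisfies $\sum_v|G_v|^\alpha=O(|G'|^\alpha)$ for each fixed $\alpha>\theta$. In particular, it has $O(|G'|^\alpha)$ nodes.*

#### An Algorithm for BOX

The *type* of an inequality $a^Tx\le\beta$ in a box is the vector which Lemma 7 yields for $(a_1g_1,\dots,a_ng_n,-\beta)$ and $M=nW+1$. There are $\mathrm{poly}(W)$ types, and one table serves all boxes. Inequalities of the same type are violated by the same points of the coarse grid.

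We build a subdivision tree, the *constraint tree*, in which each node $v$ receives a subset $\mathcal H_v$ of the input inequalities. The root has the box $G$ and receives all of them.

**Algorithm 2: Distribute($v$)**

1. Group $\mathcal H_v$ by type, using an array.
2. Let $\mathcal R_v$ consist of one representative of each group. Subdivide $G_v$ with $\mathcal R_v$.
3. Hand each group to the child assigned to the cap of its representative. If this cap has no integer point, drop the group.
4. Call Distribute for each child.

**Lemma 9.** *If $x\in G_v$ satisfies $\mathcal R_v$ but violates an inequality $\rho\in\mathcal H_v$, then $v$ has a child $u$ with $x\in G_u$ and $\rho\in\mathcal H_u$.*

*Proof.* By convexity, some corner of $x$ violates $\rho$. This corner also violates the representative of $\rho$, which has the same type. By (∗), $x$ lies in the cap of the representative. □

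By induction, a point of $G$ is infeasible if and only if there is a node $v$ such that the point lies in $G_v$ and violates $\mathcal R_v$.

We start with all points of $G$ marked. For each node $v$, we split $G_v$ into at most $|G_v|^{1-1/n}$ lines parallel to a longest side. On each line we compute the interval which satisfies $\mathcal R_v$. We then unmark those points of the line which lie outside this interval and belong to $G$. The points which stay marked are exactly the feasible ones.

**Analysis.** Each inequality visits at most one node per level. There it costs $O(1)$ operations, for a change of coordinates and the computation of its type. All other work in Algorithm 2 is $\mathrm{poly}(W)$ per node. By Lemma 8, for any fixed $\alpha>\theta$, the constraint tree is built with

$$O(m)+N^\alpha\,\mathrm{poly}(W) \tag{7}$$

operations. Take $\alpha=n/(n+1)$, which exceeds both $\theta$ and $1-1/n$. Lemma 8, applied with the exponents $1$ and $\alpha$, bounds the cost of unmarking by

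$$\sum_v\Bigl(O(|G_v|)+|G_v|^\alpha\,\mathrm{poly}(W)\Bigr)=O(N)+N^\alpha\,\mathrm{poly}(W).$$

For small enough $\delta$, we have $N^\alpha\,\mathrm{poly}(W)=O(N)$. Each inequality undergoes $O(1)$ changes of coordinates of size $O(\log N)$. The polynomial-time subroutines on reduced data can be carried out bit by bit. We obtain the following.

**Lemma 10.** *If the box and each inequality have size $O(s)$, then BOX can be solved deterministically with $O(m+N)$ operations on numbers of size $O(s+\log N)$.*

Together with Section 2.1, this proves Theorem 1. □

Theorem 1 yields an enumeration algorithm whose memory does not grow with the output.

**Theorem 3.** *In fixed dimension and for bounded $P$, all solutions of (1) can be enumerated in order of nonincreasing value, with $O(m+s)$ operations before the first solution and $O(1)$ operations between consecutive ones. The algorithm stores $O(m+s)$ numbers of size $O(s)$.*

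*Proof.* Let $B=2R+1$ and replace $d$ by $B^nd+(1,B,\dots,B^{n-1})$. The new objective has size $O(s)$, is injective on $P\cap\mathbb Z^n$ and refines the old order.

Compute the solutions in batches of $k=m+s$. If $y$ is the last point of a full batch, we obtain the next batch by adding the single constraint $d^Tx\le d^Ty-1$ to the original system. Each batch takes $O(m+s)$ operations and memory cells. We output one batch at a constant rate while computing the next. □

## 3 Proof of Theorem 2

We keep the setting of Section 2.3, but now let $\alpha>\theta$ be arbitrarily close to $\theta$. The constraint tree does not allow us to count the feasible points directly, since a point may lie in many of its boxes. We convert it into a tree in which each point follows a single path.

### 3.1 Search Trees

For a node $v$ of the constraint tree, let $\mathcal H_v^+$ consist of $\mathcal H_v$ and the $2n$ inequalities which define $\mathrm{conv}(G_v)$. A *query for $v$* takes an integer point. It returns a violated inequality of $\mathcal H_v^+$, or reports that there is none.

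The *search tree* $T_v$ is a subdivision tree with root box $G_v$. At each of its nodes, we make a query for $v$ at every point of that node's coarse grid, and we subdivide with the inequalities returned.

Once it is built, $T_v$ answers a query with $\mathrm{poly}(W)$ operations. A point outside $G_v$ violates one of the $2n$ added inequalities. For a point $x$ in the box of the current node, there are three cases.

1. If $x\notin K$, then $x$ violates an inequality of the node's list, and we return it.
2. If $x\in K$ lies in no cap, we *accept* $x$. By (∗), no corner of $x$ violates the list. By the choice of the list, all corners then satisfy $\mathcal H_v^+$. By convexity, so does $x$.
3. Otherwise we take the first cap containing $x$ and move to the child assigned to it.

We build the trees $T_v$ from the leaves of the constraint tree upwards. While $T_v$ is under construction, we answer a query for $v$ as follows. We check that $x\in G_v$ and that $x$ satisfies $\mathcal R_v$. Then we consult $T_u$ for every child $u$ of $v$ with $x\in G_u$. Any inequality returned by such a $T_u$ belongs to $\mathcal H_u\subseteq\mathcal H_v$. If none is returned, then $x$ satisfies $\mathcal H_v$ by Lemma 9.

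**Analysis.** Such a query consults $\mathrm{poly}(W)$ finished search trees and follows one path in each. It therefore costs $\mathrm{poly}(W)$ operations, with an exponent which does not depend on the depth of $v$. By Lemma 8, building $T_v$ costs $|G_v|^\alpha\,\mathrm{poly}(W)$ operations. A second application of Lemma 8 bounds the cost of all search trees by $N^\alpha\,\mathrm{poly}(W)$.

### 3.2 Counting and Selecting

Consider the search tree of the root. Every feasible point of $G$ is accepted at exactly one of its nodes, and no other point is accepted.

Whether $x\in G$ is accepted at a given node depends only on the tests $\bar a^Tx\le\bar\beta$ and $\bar a^Tx\le\bar\beta-\sigma$ along the path to this node. These are $\mathrm{poly}(W)$ integral inequalities of size $O(\log N)$ in the coordinates of $G$. Write the negation of a test $c^Tx\le\xi$ as $c^Tx\ge\xi+1$. Each pattern of outcomes then defines a polytope in $\mathrm{conv}(G)$. Since the dimension is fixed, only $\mathrm{poly}(W)$ of these polytopes are nonempty. We find them by linear programming, adding one test at a time, and we keep those whose pattern leads to acceptance at the node.

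The feasible points of $G$ are now partitioned among $N^\alpha\,\mathrm{poly}(W)$ polytopes, each of size $\mathrm{poly}(W)$. Barvinok's algorithm counts them with $N^\alpha\,\mathrm{poly}(W)$ operations. The same bound holds after adding one inequality of size $O(\log N)$.

By Lemma 7 with $M=nN$, there is an objective $\bar d$ of size $O(\log N)$ which orders $G$ as $d$ does. The objective

$$\tilde d=N^n\bar d+(1,N,\dots,N^{n-1})$$

refines this order and is injective on $G$. A binary search with $O(\log N)$ counts finds the $j$-th largest value of $\tilde d^Tx$ among the feasible points. The coordinates of the corresponding point are the base-$N$ digits of this value modulo $N^n$. In view of (7), we have proved the following.

**Lemma 11.** *After $O(m)+N^\alpha\,\mathrm{poly}(W)$ operations, the number of feasible points of $G$ is known. Any entry of a fixed sorted list of these points can then be computed with $N^\alpha\,\mathrm{poly}(W)$ operations.*

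Apply this lemma to the boxes of Lemma 4. If they contain fewer than $k$ feasible points in total, these are all the solutions, and we return their number. Otherwise we have access to $O(1)$ sorted lists of length $O(k)$. Break ties by list and then by position. The rank of an entry in the merged order is found by binary search in the other lists. A further binary search in each list finds the entry of rank $k$, with $O(1+\log^2k)$ accesses in all.

Choosing $\alpha=\theta+\varepsilon/2$ and then $\delta$ small enough proves Theorem 2. □

Finally, run this algorithm with a value of $k$ for which $k^{\theta+\varepsilon}=\Theta(m+s)$, and double $k$ until the algorithm reports fewer than $k$ solutions. The costs form a geometric series, which gives a counting algorithm that is linear in the number of constraints.

**Theorem 4.** *Fix $n$ and $\varepsilon>0$. The number $N$ of integer points of a polytope in $\mathbb R^n$, given by $m$ constraints of size at most $s$, can be computed deterministically with $O(m+s+N^{(n-1)/(n+1)+\varepsilon})$ operations on numbers of size $O(s)$.*
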